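# DOES THE FISHER INFORMATION DETERMINE THE REFERENCE PRIOR? A CRITICAL EXPONENT FOR $f$-DIVERGENCES.

Claude

*Autonomous unpublished manuscript*

**Résumé.** Pour une $f$-divergence telle que $f(x)\sim\alpha x^\beta$ en $0$, l'asymptotique connue de l'information mutuelle ne dépend du modèle qu'à travers l'information de Fisher, et désigne le prior de Jeffreys. Pour $\beta<1$, nous montrons que cette asymptotique vaut dans tout modèle régulier de dimension $d$ si et seulement si $\beta\ge-2/d$. Sous cet exposant, un moment d'ordre $d|\beta|$ du score la rétablit. Aucun moment inférieur ne suffit : toute densité lisse et strictement positive est alors le prior de référence d'un modèle lisse d'information de Fisher constante. En dimension trois, nous construisons un tel modèle dont le prior de référence saute une infinité de fois lorsque $\beta$ décroît de $0$ à $-1$.

**Mots-clés.** Prior de référence, prior de Jeffreys, $f$-divergence, inégalité de Gagliardo–Nirenberg

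**Abstract.** For an $f$-divergence with $f(x)\sim\alpha x^\beta$ at $0$, the known asymptotics of the mutual information depend on the model only through the Fisher information, and they select the Jeffreys prior. For $\beta<1$, we prove that these asymptotics hold in every regular model of dimension $d$ if and only if $\beta\ge-2/d$. Below this exponent, a moment of order $d|\beta|$ of the score restores them. No lower moment does: every smooth positive density is then the reference prior of a smooth model with constant Fisher information. In dimension three, we construct one such model whose reference prior jumps infinitely many times as $\beta$ decreases from $0$ to $-1$.

**Keywords.** Reference prior, Jeffreys prior, $f$-divergence, Gagliardo–Nirenberg inequality

## 1 Introduction

A reference prior maximizes, for large samples, the information that the data carry about the parameter (Bernardo, 1979). When this information is measured by the Kullback-Leibler divergence, the maximizer is the Jeffreys prior (Clarke and Barron, 1994). Van Biesbroeck et al. (2023) read the criterion as a global sensitivity index in the sense of Da Veiga (2015), and replace the Kullback-Leibler divergence by an $f$-divergence with $f(x)\sim\alpha x^\beta$ at $0$, $\beta<0$. Under an exponential moment condition, they find the Jeffreys prior again.

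In these results the model enters the answer only through its Fisher information. We ask whether the further assumptions are merely technical: do two regular models with the same Fisher information always have the same reference prior?

The answer depends on the product of $\beta$ and the dimension $d$. If $\beta\ge-2/d$, the Jeffreys prior is selected in every regular model, without second derivatives, log-concavity or additional moments. If $\beta<-2/d$, the Fisher information says nothing about the reference prior. The criterion can then be dominated by a few rare and very precise observations, and the reference prior favors the parameters under which they are most frequent. We compute this effect in a family of smooth models, where it produces infinitely many phase transitions. We also find the exact order of the moment that rules it out.

Section 2 fixes the framework and Section 3 reviews earlier work. Our family of models is built in Section 4. The two theorems are stated in Section 5 and proved in Sections 6 and 7, with three lemmas postponed to Section 8. Section 9 concludes.

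## 2 Bayesian framework and notations

Let $\Theta$ be the closure of a bounded Lipschitz domain of $\mathbb R^d$ and let $U$ be an open neighborhood of $\Theta$. A model is a jointly measurable family of densities $\ell(\cdot|\theta)$, $\theta\in U$, w.r.t. a $\sigma$-finite measure $\mu$. We use the standard first-order notion of regularity.

**Definition 1** (Regular model). The model is regular if $\theta\mapsto\sqrt{\ell(\cdot|\theta)}$ is continuously differentiable from $U$ to $L^2(\mu)$ and injective on $\Theta$, and if the Fisher information $\mathcal I(\theta)=\mathbb E_\theta[\sigma\sigma^T]$ is positive definite. Here $\sigma=\sigma(y,\theta)$ is the score, defined by writing the derivative as $\frac12\sigma\sqrt\ell$.

By a prior we mean a positive continuous probability density $\pi$ on $\Theta$. The parameter $T$ has law $\pi$. Given $T=\theta$, the sample $\mathbf Y=(Y_1,\dots,Y_k)$ has density $\ell_k(\mathbf y|\theta)=\prod_i\ell(y_i|\theta)$. Its marginal density is $p_{\mathbf Y}$. The score is centered, and we set $S_k(\theta)=k^{-1/2}\sum_i\sigma(Y_i,\theta)$. The letters $c,C$ denote positive constants that may change from line to line.

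The $f$-divergence mutual information and its version for a pure power are

$$I_{d_f}(\pi|k)=\mathbb E\,f\Big(\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|T)}\Big),\qquad M_\beta(\pi|k)=\mathbb E\Big(\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|T)}\Big)^\beta .$$

Throughout, $f$ is measurable and locally bounded on $(0,\infty)$, and

$$f(x)\underset{x\to0^+}{=}\alpha x^\beta+o(x^\beta),\qquad \alpha\neq0,\quad \beta\in(-\infty,0)\cup(0,1).$$

At infinity we require $f(x)=O(x)$ if $\beta<0$, and $f(x)=O(x^\beta)$ if $\beta>0$. Up to an additive constant, this covers the power divergences of these orders, including the squared Hellinger distance.

Put $\zeta=1$ if $\beta<0$, and take $\zeta\in(\beta,1)$ if $\beta>0$. For every $\varepsilon>0$ we have $|f(x)-\alpha x^\beta|\le\varepsilon x^\beta+C_\varepsilon x^\zeta$, hence

$$|I_{d_f}(\pi|k)-\alpha M_\beta(\pi|k)|\le\varepsilon M_\beta(\pi|k)+C_\varepsilon M_\zeta(\pi|k).\tag{1}$$

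Note that $M_1\le1$.

**Definition 2** (Reference prior). A prior $\pi^*$ is the $f$-reference prior if, for every prior $\pi\ne\pi^*$, one has $I_{d_f}(\pi^*|k)>I_{d_f}(\pi|k)$ for all large $k$.

Suppose that, for some positive sequence $\Lambda_k$ and some positive continuous function $v$, every prior satisfies

$$I_{d_f}(\pi|k)\sim\alpha\Lambda_k\int_\Theta\pi^{1+\beta}v^{-\beta}\,d\theta .\tag{2}$$

If $\alpha\beta(1+\beta)<0$, the function $x\mapsto\alpha x^{-\beta}$ is strictly concave. Jensen's inequality applied to $v/\pi$ then shows that the $f$-reference prior is proportional to $v$. For convex $f$, this sign condition amounts to $\beta>-1$.

## 3 Asymptotics of the mutual information, a brief review

The formula under study is

$$\lim_{k\to\infty}k^{d\beta/2}I_{d_f}(\pi|k)=\alpha C_\beta\int_\Theta\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}d\theta,\qquad C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}.\tag{3}$$

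It is (2) with $v=|\mathcal I|^{1/2}$, so it selects the Jeffreys prior. For power divergences in smooth models, this conclusion goes back to Ghosh et al. (2011) and Liu et al. (2014).

Van Biesbroeck et al. (2023) state (3) for $\beta<0$. Besides the conditions of Clarke and Barron (1994), they assume that the Hessian of the log-likelihood is negative definite and that its local supremum has an exponential moment. Van Biesbroeck (2023) treats $0<\beta<1$ with a uniformly negative definite Hessian and sub-Gaussian scores.

Other reference priors are known for nonregular models, which have no finite Fisher information (Ghosal and Samanta, 1997). They also arise for $\beta=-1$, where all priors tie in (3) and a second-order term decides (Clarke and Sun, 1997). The departure from the Jeffreys prior found below occurs in regular models and at first order.

Our positive result uses an idea common to both fields, which is to bound an index by derivatives through a functional inequality. Poincaré inequalities bound Sobol' indices in this way (Lamboni et al., 2013). Logarithmic Sobolev inequalities bound the Kullback-Leibler mutual information by the Fisher information (Efroimovich, 1979; Aras et al., 2019). We apply a Gagliardo–Nirenberg inequality to the posterior; the relation between such inequalities and Rényi entropies is classical (see Lutwak et al., 2005). Moment conditions that depend on the dimension also appear in the estimation theory of Ibragimov and Has'minskii (1981).

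## 4 A model with phase measurements

Let $\Theta=[0,1]^d$. Fix $b>0$, put $B=1+b$, and fix $a>2B$. Let $w$ be a $C^\infty$ function on a neighborhood of $\Theta$ with values in $(0,1)$. One observation is a pair $Y=(X,V)$ whose components are independent given $\theta$.

- The vector $X$ is Gaussian, with identity covariance and with a mean $\psi(\theta)$ chosen below.
- With probability $1-w(\theta)$, the component $V$ is empty. Otherwise $V=(\Omega,\Phi)$, where the frequency $\Omega$ has density $a\omega^{-a-1}$ on $[1,\infty)$ and
$$\Phi=\Omega\,\theta+\Omega^{-b}\xi \pmod{\mathbb Z^d},\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }\Omega .$$

Thus a phase of frequency $\omega$ gives $\theta$ with precision $\omega^{-B}$, but only modulo $1/\omega$. Denote by $\phi$ the standard Gaussian density on $\mathbb R^d$ and set

$$g_\epsilon(x)=\epsilon^{-d}\sum_{n\in\mathbb Z^d}\phi\big((x+n)/\epsilon\big).$$

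Given $\Omega=\omega$, the density of $\Phi$ is $g_{\omega^{-b}}(\cdot-\omega\theta)$. The likelihood is therefore positive, and it is $C^\infty$ in $\theta$ when $\psi$ is.

The score of the phase is $\Omega^B\,\mathbb E_\theta[\xi|\Omega,\Phi]$. Its law does not depend on $\theta$, and it has finite moments of every order $q<a/B$, including $q=2$. By symmetry its covariance is $c_0I_d$ for some $c_0$. Hence the Fisher information of $V$ is

$$\mathcal I_V=\frac{\nabla w\nabla w^T}{w(1-w)}+c_0\,w\,I_d .$$

Choose $\lambda$ so large that $\lambda I_d-\mathcal I_V$ is positive definite on a neighborhood $U$ of $\Theta$. By Nash (1956), every smooth Riemannian metric on $U$ is induced by a smooth embedding into a Euclidean space. Let $\psi$ be such an embedding for the metric $\lambda I_d-\mathcal I_V$. Then

$$\mathcal I(\theta)=\lambda I_d\quad\text{for all }\theta .$$

A positive likelihood that is $C^1$ in $\theta$ and has a continuous Fisher information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). The derivative is continuous in $L^2$ by Scheffé's lemma. The model is thus regular, and its Jeffreys prior is uniform whatever $w$ is.

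## 5 Main results

**Theorem 1.** *Consider a regular model and put $q=\max(2,-d\beta)$. Assume that*

$$\int_\Theta\mathbb E_\theta\|\sigma(Y,\theta)\|^q\,d\theta<\infty,\tag{4}$$

*which is automatic when $\beta\ge-2/d$. Then (3) holds for every prior. If $\alpha\beta(1+\beta)<0$, the Jeffreys prior is the $f$-reference prior.*

For the model of Section 4, define

$$\beta_0=0,\qquad \beta_j=-\frac{a-2B^{1-j}}{bd}\quad(j\ge1).$$

This sequence decreases to $-a/(bd)$, and $\beta_1<-2/d$.

**Theorem 2.** *Consider the model of Section 4. Let $m\ge0$ be an integer and let $\beta_{m+1}<\beta<\beta_m$. Put*

$$\gamma=\frac{d|\beta|}2+\frac{bd}2\sum_{j=1}^mB^{j-1}(\beta_j-\beta).$$

*There is a sequence $\Lambda_k$, with $ck^\gamma\le\Lambda_k\le Ck^\gamma$ for large $k$, such that for every prior*

$$\lim_{k\to\infty}\Lambda_k^{-1}I_{d_f}(\pi|k)=\alpha\int_\Theta\pi(\theta)^{1+\beta}\,w(\theta)^m\,d\theta .\tag{5}$$

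*If $\alpha\beta(1+\beta)<0$, the $f$-reference prior is proportional to $w^{m/|\beta|}$.*

For example, take $d=3$, $b=3$, $a=9$ and a nonconstant $w$. The transitions occur at $-7/9,\,-17/18,\,-71/72,\dots$ The reference prior is the Jeffreys prior for $\beta>-7/9$. It then jumps at each transition, and it concentrates near the maximizers of $w$ as $\beta$ decreases to $-1$.

The integer $m$ counts rare observations. An ordinary sample locates $\theta$ within $k^{-1/2}$. This resolves the ambiguity of a phase of frequency $k^{1/2}$, which locates $\theta$ within $k^{-B/2}$. That in turn resolves a phase of frequency $k^{B/2}$, and so on, as in multi-frequency phase unwrapping. The proof shows that chains of exactly $m$ such phases dominate the criterion.

Together, the theorems answer our question.

**Corollary 1.** *Assume $\alpha\beta(1+\beta)<0$.*

1. *If $\beta\ge-2/d$, the Jeffreys prior is the $f$-reference prior of every regular model.*
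2. *If $\beta<-2/d$, let $\pi^*$ be any smooth prior on $[0,1]^d$ and let $2\le q<d|\beta|$. There is a regular model with positive $C^\infty$ likelihood, constant Fisher information and $\sup_\Theta\mathbb E_\theta\|\sigma\|^q<\infty$, whose $f$-reference prior is $\pi^*$.*

*Proof.* The first point is contained in Theorem 1. For the second, take $w$ proportional to $(\pi^*)^{|\beta|}$ and $a=bd|\beta|+1$, with $b>1$ so large that $a/B>q$. Then $\beta_2<\beta<\beta_1$, and Theorem 2 applies with $m=1$. ∎

In particular, the convex $f$ with $\beta>-1$ all select the Jeffreys prior in every regular model exactly when $d\le2$.

Theorem 1 covers models that are not log-concave or not twice differentiable, such as the Cauchy and Laplace location families. For a positive $C^2$ likelihood, it also reduces the exponential moment of Van Biesbroeck et al. (2023) to a moment of order $q/2$ of the Hessian, integrated over $U$. Indeed, let $q>2$ and let $\chi\in C_c^\infty(U)$ be nonnegative and equal to $1$ on $\Theta$. For each $y$, an integration by parts and Young's inequality give

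$$\int\chi^q|\sigma_j|^q\ell\,d\theta=-\int\partial_j\big(\chi^q|\sigma_j|^{q-2}\sigma_j\big)\ell\,d\theta\le\frac12\int\chi^q|\sigma_j|^q\ell\,d\theta+C\int\big(\chi^q|\partial_j\sigma_j|^{q/2}+|\partial_j\chi|^q\big)\ell\,d\theta .$$

Integrating in $y$ yields (4).

Log-concavity does not lower the required order. Let $Y=(W,\theta+W^{-1/2}\xi)$, where the precision $W>0$ is integrable, independent of $\xi$, and has a law free of $\theta$. For $\beta<-2/d$, condition (4) reads $\mathbb EW^{d|\beta|/2}<\infty$. A Gaussian integration over $\mathbb R^d$ gives $M_\beta(\pi|k)\ge c\,\mathbb E(W_1+\dots+W_k)^{d|\beta|/2}$. In this family, the criterion is thus infinite as soon as (4) fails.

## 6 Proof of theorem 1

Put $\Delta_k=k^{d/2}p_{\mathbf Y}(\mathbf Y)/\ell_k(\mathbf Y|T)$. We show that $\Delta_k$ converges in law and that $\Delta_k^\beta$ is uniformly integrable.

**Convergence in law.** For $\theta\in\Theta$ and $h\in\mathbb R^d$, denote

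$$L_k(h)=\frac{\ell_k(\mathbf Y|\theta+h/\sqrt k)}{\ell_k(\mathbf Y|\theta)}\,\mathbf 1_{\{\theta+h/\sqrt k\in\Theta\}},\qquad G_k(h)=\exp\Big(h^TS_k(\theta)-\tfrac12h^T\mathcal I(\theta)h\Big).$$

Given $T=\theta$, we have $\Delta_k=\int\pi(\theta+h/\sqrt k)L_k(h)\,dh$. If $\theta$ is an interior point, Lemma 1(ii) with the Lebesgue measure gives

$$\Delta_k=\pi(\theta)(2\pi)^{d/2}|\mathcal I(\theta)|^{-1/2}\exp\big(\tfrac12S_k^T\mathcal I(\theta)^{-1}S_k\big)+o_{\mathbb P_\theta}(1).$$

By the central limit theorem, $\Delta_k$ converges in law to $\Delta=\pi(T)(2\pi)^{d/2}|\mathcal I(T)|^{-1/2}e^{\|\xi\|^2/2}$, where $\xi$ is standard Gaussian and independent of $T$. Moreover

$$\mathbb E\Delta^\beta=C_\beta\int_\Theta\pi^{1+\beta}|\mathcal I|^{-\beta/2}d\theta .$$

**The case $\beta>0$.** Let $\beta<\zeta<1$. Split the integral defining $\Delta_k$ into unit cubes. The subadditivity of $x\mapsto x^\zeta$ and Lemma 1(i) give $\sup_k\mathbb E\Delta_k^\zeta<\infty$. Hence $\mathbb E\Delta_k^\beta\to\mathbb E\Delta^\beta$ and $M_\zeta=o(M_\beta)$. Formula (3) follows from (1).

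**The case $\beta<0$.** Put $s=-\beta$. Let $\rho(\theta|\mathbf y)=\ell_k(\mathbf y|\theta)/\int_\Theta\ell_k(\mathbf y|\theta')d\theta'$ be the posterior density under the uniform prior, and set $V_k=k^{-d/2}\rho(T|\mathbf Y)$. Then $\Delta_k^{-1}\le V_k/\min\pi$. Since $\pi$ is also bounded above, it suffices to prove that $V_k^s$ is uniformly integrable when $T$ is uniform. We take $T$ uniform for this purpose, and denote

$$K_k=\mathbb E\big[\|S_k(T)\|^q\,\big|\,\mathbf Y\big].$$

We first check that $(K_k)$ is uniformly integrable. For centered i.i.d. vectors $\eta_i$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\|k^{-1/2}\sum_i\eta_i\|^p\le C_p\mathbb E\|\eta_1\|^p$. Split the score according to whether $\|\sigma\|\le R$, center both parts conditionally on $T$, and apply this inequality conditionally on $T$. This writes $S_k(T)$ as a term bounded in $L^{2q}$ plus a remainder. By (4), the $L^q$ norm of the remainder tends to $0$ as $R\to\infty$, uniformly in $k$. So $\|S_k(T)\|^q$ is uniformly integrable, and so are its conditional expectations $K_k$.

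Next we differentiate the posterior. The map $\theta\mapsto\sqrt{\ell_k}$ is $C^1$ with values in $L^2(\mu^{\otimes k})$, with derivative $\frac12\sqrt k\,S_k\sqrt{\ell_k}$. Integrating by parts against a countable dense family of test functions shows that, for almost every $\mathbf y$, this is also the weak gradient of $\sqrt{\ell_k(\mathbf y|\cdot)}$ in the interior of $\Theta$. Apply the chain rule to $(\sqrt\rho+\varepsilon)^{2/q}$ and let $\varepsilon\to0$. As $K_k<\infty$ a.s., dominated convergence shows that $u=\rho(\cdot|\mathbf Y)^{1/q}$ belongs to $W^{1,q}(\Theta)$ a.s., with

$$\|u\|_q=1,\qquad\|\nabla u\|_q^q=q^{-q}k^{q/2}K_k .$$

The Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that

$$\|u\|_p\le C\|u\|_{W^{1,q}}^{\vartheta}\|u\|_q^{1-\vartheta}\quad\text{whenever }q\le p<\infty\text{ and }\vartheta:=d\Big(\frac1q-\frac1p\Big)<1 .$$

Take $p=q(1+t)$. For every $t>0$ with $dt<q(1+t)$, we obtain

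$$\mathbb E[V_k^t|\mathbf Y]=k^{-dt/2}\int_\Theta\rho^{1+t}d\theta\le C(1+K_k)^{dt/q}.\tag{6}$$

Since $ds\le q$, this applies to $t=s$, with an exponent $ds/q\le1$, and also to some $t>s$. Use the first bound on $\{K_k>A\}$ and the second on its complement:

$$\mathbb E\big[V_k^s\mathbf 1_{\{V_k>R\}}\big]\le C\,\mathbb E\big[(1+K_k)\mathbf 1_{\{K_k>A\}}\big]+CR^{s-t}(1+A)^{dt/q}.$$

Letting $R\to\infty$ and then $A\to\infty$ proves the uniform integrability.

Returning to the prior $\pi$, we get $k^{d\beta/2}M_\beta=\mathbb E\Delta_k^\beta\to\mathbb E\Delta^\beta$. Then (1) gives (3), and the last assertion follows from (2). ∎

## 7 Proof of theorem 2

Put $s=-\beta$ and $\kappa=a-bds>0$, and define

$$e_j=1-\frac\kappa2B^{j-1}=\frac{bd}2B^{j-1}(\beta_j-\beta),\qquad\gamma_n=\frac{ds}2+\sum_{j=1}^ne_j .$$

Then $e_j>0$ for $j\le m$, $e_j<0$ for $j>m$, and $\gamma=\gamma_m>0$. By (1), it suffices to prove (5) for $f(x)=x^\beta$.

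**Step 1: decomposition.** Put $\omega_0=k^{1/(2B)}$. Call an observation *sharp* if it contains a frequency larger than $\omega_0$. Summing over the number $n$ of sharp observations and ordering their frequencies, we have

$$M_\beta(\pi|k)=\sum_{n=0}^k\frac{k!\,a^n}{(k-n)!}\int_\Theta\pi(\theta)w(\theta)^n\int_{\omega_0<\omega_1<\dots<\omega_n}\mathbb E_\theta[\mathbf 1_{\mathcal E}Z^{-s}]\,\prod_{j=1}^n\frac{d\omega_j}{\omega_j^{a+1}}\,d\theta .\tag{7}$$

Here $\mathcal E$ is the event that a sample of size $k-n$ contains no sharp observation, and

$$Z=\int_{\Theta-\theta}\pi(\theta+t)\Big(\frac{w(\theta+t)}{w(\theta)}\Big)^n\prod_{i=1}^{k-n}\frac{\ell(Y_i|\theta+t)}{\ell(Y_i|\theta)}\prod_{j=1}^nH_j(t)\,dt .$$

The $H_j$ are the likelihood ratios of the sharp phases:

$$H_j(t)=\frac{g_{\epsilon_j}(\epsilon_j\xi_j-\omega_jt)}{g_{\epsilon_j}(\epsilon_j\xi_j)},\qquad\epsilon_j=\omega_j^{-b},$$

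where the $\xi_j$ are standard Gaussian, independent of each other and of the $Y_i$.

For $0\le j\le n$, denote $D_j=\omega_j^B\prod_{i=j+1}^n\omega_i^b$. Lemma 2 gives

$$\mathbb E_\theta[\mathbf 1_{\mathcal E}Z^{-s}]\le C^{n+1}\min_{0\le j\le n}D_j^{ds}.\tag{8}$$

The term of index $n$ in (7) is therefore at most $C^{n+1}A_n$, where

$$A_n=k^n\int_{\omega_0<\omega_1<\dots<\omega_n}\min_{0\le j\le n}D_j^{ds}\prod_{j=1}^n\frac{d\omega_j}{\omega_j^{a+1}} .$$

**Step 2: the terms $n<m$.** We use the variables $z_j=\log(D_j/D_0)$, so that $z_0=0$ and

$$\log\omega_j=B\log\omega_{j-1}+z_j-z_{j-1}.\tag{9}$$

The change from $(\log\omega_j)_{1\le j\le n}$ to $z=(z_j)_{1\le j\le n}$ is triangular with Jacobian $1$. By induction on $n$, (9) gives $\sum_{j=1}^n\log\omega_j=\sum_{j=1}^nB^{n-j}(z_j+\frac12\log k)$. Hence

$$k^nD_0^{ds}\prod_{j=1}^n\omega_j^{-a}=k^{\gamma_n}\Psi_n(z),\qquad\Psi_n(z)=\exp\Big(-\kappa\sum_{j=1}^nB^{n-j}z_j\Big).\tag{10}$$

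Let $\underline z=\min_{0\le j\le n}z_j\le0$. Since $a=\kappa+bds$,

$$e^{ds\underline z}\,\Psi_n(z)=\exp\Big(\frac{a-\kappa B^n}{b}\,\underline z-\kappa\sum_{j=1}^nB^{n-j}(z_j-\underline z)\Big).\tag{11}$$

For $1\le n\le m$, the inequality $e_n>0$ gives $\kappa B^n<2B<a$. The function (11) is then at most $e^{-c\|z\|}$, so it is integrable on $\mathbb R^n$. Thus $A_n=O(k^{\gamma_n})$ for $n\le m$, and the terms $n<m$ are $o(k^\gamma)$.

**Step 3: the terms $n>m$.** For $0\le\eta<\kappa$, define

$$u_0=ds,\qquad u_{l+1}=\max(0,\,Bu_l-a+\eta).$$

This sequence is nonincreasing, because $bu-a+\eta<0$ for $u\le ds$. Give $D_0$ the weight $u_n$, and give $D_j$ the weight $u_{n-j}-u_{n-j+1}$ for $j\ge1$. These weights are nonnegative and sum to $ds$. Bounding the minimum by the weighted geometric mean, we get

$$\min_{0\le j\le n}D_j^{ds}\le k^{u_n/2}\prod_{j=1}^n\omega_j^{Bu_{n-j}-u_{n-j+1}} .$$

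We have $a-Bu_l+u_{l+1}\ge\eta$ for all $l$. For $\eta>0$ we can therefore integrate each $\omega_j$ over $(\omega_0,\infty)$, which yields

$$A_n\le\eta^{-n}k^{\Gamma_n},\qquad\Gamma_n=\frac{u_n}2+\sum_{l=0}^{n-1}\Big(1-\frac{a-Bu_l+u_{l+1}}{2B}\Big)=\frac{ds}2+\sum_{j=1}^n\Big(1-\frac{a-bu_j}{2B}\Big).$$

The increments $\Gamma_j-\Gamma_{j-1}$ are nonincreasing in $j$ and continuous in $\eta$. At $\eta=0$ the recursion gives $a-bu_j=\min(a,\kappa B^j)$, so that

$$\Gamma_j-\Gamma_{j-1}=\max\Big(e_j,\,1-\frac a{2B}\Big).$$

As $a>2B$, we have $\Gamma_{m+1}<\Gamma_m=\gamma$ at $\eta=0$. We can thus fix $\eta>0$ and $\varepsilon>0$ such that $\Gamma_{m+1}\le\gamma-\varepsilon$ and $\Gamma_{m+1}-\Gamma_m\le-\varepsilon$. Then $\Gamma_n\le\gamma-\varepsilon(n-m)$ for all $n>m$, and

$$\sum_{n>m}C^{n+1}A_n=O(k^{\gamma-\varepsilon}).$$

**Step 4: the term $n=m$.** Fix $z\in\mathbb R^m$ and an interior point $\theta$, and define $\omega_1,\dots,\omega_m$ by (9). For large $k$ they satisfy $\omega_0<\omega_1<\dots<\omega_m$. When $m=0$, the products below are empty and there is no integral in $z$.

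Put $k'=k-m$ and $v=\pi w^m/w(\theta)^m$. Then

$$D_0^dZ=\int v(\theta+h/\sqrt{k'})L_{k'}(h)\,\nu_k(dh),\qquad\nu_k(dh)=\Big(\frac k{k'}\Big)^{d/2}\prod_{j=1}^m\omega_j^{bd}H_j(h/\sqrt{k'})\,dh .$$

The random measure $\nu_k$ is independent of $Y_1,\dots,Y_{k'}$. Its law depends neither on $\theta$ nor on $\pi$.

We bound the mass that $\nu_k$ gives to unit cubes, in the notation of Section 8. Since $g_{\epsilon_j}(\epsilon_j\xi_j)\ge\omega_j^{bd}\phi(\xi_j)$, we have

$$\omega_j^{bd}H_j\le\frac{F_j}{\phi(\xi_j)},\qquad F_j(t)=g_{\epsilon_j}(\epsilon_j\xi_j-\omega_jt).$$

By (9), the ratio $\omega_j/\omega_{j-1}^B$ does not depend on $k$. Lemma 3 therefore gives, with constants depending on $z$,

$$N_{\omega_{j-1}^B}(F_j\cdots F_m)\le CN_{\omega_j}(F_j\cdots F_m)\le CN_{\omega_j^B}(F_{j+1}\cdots F_m).$$

Iterating from $\omega_0^B=\sqrt k$, we find $\|\nu_k\|\le C\prod_j\phi(\xi_j)^{-1}$. So $\|\nu_k\|$ is bounded in probability.

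Lemma 1(ii) now applies. Because $\mathcal I(\theta)=\lambda I_d$, it gives

$$D_0^dZ=\pi(\theta)\,\Xi_k(S_{k'}(\theta))+o_{\mathbb P}(1),\qquad\Xi_k(x)=\int e^{h^Tx-\lambda\|h\|^2/2}\,\nu_k(dh).$$

On each compact set, $\Xi_k$ and its gradient are bounded by a multiple of $\|\nu_k\|$. The laws of the $\Xi_k$ are thus tight in $C(\mathbb R^d)$.

Consider a subsequence along which $\Xi_k$ converges in law to some $\Xi$. Along it, for every prior and every interior $\theta$, the variable $D_0^dZ$ converges in law to $\pi(\theta)\Xi(S)$, where $S\sim\mathcal N(0,\lambda I_d)$ is independent of $\Xi$. We also have $\mathbb P_\theta(\mathcal E^c)\le k\omega_0^{-a}\to0$. Finally, Lemma 2 with the exponent $2s$ shows that $\mathbf 1_{\mathcal E}(D_0^dZ)^{-s}$ is bounded in $L^2$. It follows that $\Xi(S)>0$ a.s. and that, along the subsequence,

$$D_0^{-ds}\,\mathbb E_\theta[\mathbf 1_{\mathcal E}Z^{-s}]\longrightarrow\pi(\theta)^{-s}\,\mathbb E\,\Xi(S)^{-s}\in(0,\infty).\tag{12}$$

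Let $c_k(z)$ be the left-hand side of (12) for the uniform prior and the center of the cube. Set $c_k(z)=0$ if the constraints $\omega_0<\dots<\omega_m$ fail. Every subsequence has a further subsequence on which (12) holds. Along the whole sequence we therefore have

$$\liminf_{k\to\infty}c_k(z)>0,\qquad D_0^{-ds}\,\mathbb E_\theta[\mathbf 1_{\mathcal E}Z^{-s}]-\pi(\theta)^{-s}c_k(z)\longrightarrow0 .$$

By (8), both terms of this difference are at most $Ce^{ds\underline z}$, uniformly in $k$, $\theta$ and $z$. Define

$$\Lambda_k=a^mk^\gamma\int_{\mathbb R^m}c_k(z)\Psi_m(z)\,dz .$$

The integrability of (11) gives $\Lambda_k\le Ck^\gamma$, and Fatou's lemma gives $\Lambda_k\ge ck^\gamma$ for large $k$. By (10) and dominated convergence in $(\theta,z)$, the term $n=m$ of (7) equals

$$\Lambda_k\int_\Theta\pi^{1-s}w^m\,d\theta+o(k^\gamma).$$

With Steps 2 and 3, this proves (5). The last assertion follows from (2) applied to the function $w^{m/s}$. ∎

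## 8 Three technical lemmas

The first lemma adapts the testing proof of the Bernstein–von Mises theorem (van der Vaart, 1998, Chapter 10) to measures that may be very far from the Lebesgue measure. For $x\in\mathbb Z^d$, put $Q_x=x+[0,1)^d$. For a measure $\nu$ on $\mathbb R^d$, put $\|\nu\|=\sup_x\nu(Q_x)$.

**Lemma 1.** *Consider a regular model.*

*(i) For $0<\zeta<1$, there are $c,C$ such that, for all $\theta\in\Theta$ and all $k$, $x$, $\nu$,*

$$\mathbb E_\theta\Big(\int_{Q_x}L_k\,d\nu\Big)^\zeta\le Ce^{-c\|x\|^2}\nu(Q_x)^\zeta .$$

*(ii) Let $\theta$ be an interior point and let $v$ be continuous on $\Theta$. Let $\nu_k$ be random measures, independent of the sample, with $\|\nu_k\|$ bounded in probability. Then, in probability,*

$$\int v(\theta+h/\sqrt k)L_k(h)\,\nu_k(dh)-v(\theta)\int G_k\,d\nu_k\longrightarrow0 .$$

*Proof.* (i) We may assume $\nu(Q_x)=1$. The variable $\bar L=\int_{Q_x}L_k\,d\nu$ has expectation at most $1$, so Jensen's inequality settles the case of bounded $x$.

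Let $\mathsf h$ be the Hellinger distance, i.e. the $L^2$ distance between root densities. Definition 1 and compactness give

$$c\|\theta-\theta'\|\le\mathsf h(\mathbb P_{Y|\theta},\mathbb P_{Y|\theta'})\le C\|\theta-\theta'\|\quad\text{on }\Theta .$$

We use the Le Cam–Birgé tests (Ghosal and van der Vaart, 2017, Appendix D). If $\mathsf h(P,P')=\delta$, there is an event $A$ such that $P^{\otimes k}(A)$ and $(P'')^{\otimes k}(A^c)$ are at most $2e^{-k\delta^2/8}$, for every $P''$ with $\mathsf h(P',P'')<\delta/2$.

The laws indexed by $\Theta\cap(\theta+Q_x/\sqrt k)$ form a set of Hellinger diameter at most $C/\sqrt k$. For large $\|x\|$, this set lies at distance at least $c\|x\|/\sqrt k$ from $\mathbb P_{Y|\theta}$. Hence there is an event $A$ for which $\mathbb P_\theta(A)$ and $\mathbb E_\theta[\bar L\mathbf 1_{A^c}]$ are at most $2e^{-c\|x\|^2}$. By Hölder's inequality,

$$\mathbb E_\theta\bar L^\zeta\le\mathbb P_\theta(A)^{1-\zeta}+\big(\mathbb E_\theta[\bar L\mathbf 1_{A^c}]\big)^\zeta\le Ce^{-c\|x\|^2}.$$

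(ii) By conditioning and scaling, it suffices to prove the convergence uniformly over deterministic $\nu$ with $\|\nu\|\le1$. Since $S_k$ is tight, we may work on the event $\{\|S_k\|\le A\}$.

The contribution of $\{\|h\|>R\}$ to both integrals tends to $0$ in probability as $R\to\infty$, uniformly in $k$ and $\nu$. This follows from (i) for $L_k$, and from the Gaussian decay for $G_k$.

If $h_k\to h$, local asymptotic normality (van der Vaart, 1998, Theorem 7.2) gives $L_k(h_k)-G_k(h_k)\to0$ in probability. The variables $L_k(h_k)$ are nonnegative, have mean at most $1$, and converge in law to a variable of mean $1$. They are therefore uniformly integrable. By compactness,

$$\sup_{\|h\|\le R}\mathbb E_\theta\Big[\big|v(\theta+h/\sqrt k)L_k(h)-v(\theta)G_k(h)\big|\,\mathbf 1_{\{\|S_k\|\le A\}}\Big]\longrightarrow0 .$$

Integrating against $\nu$ over $\{\|h\|\le R\}$ ends the proof. ∎

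The second lemma combines two known devices. One is the bound of a mixture through Rényi divergences and Jensen's inequality (see Haussler and Opper, 1997). The other is the pigeonhole bound on the size of a Bohr set (Tao and Vu, 2006, Section 4.4).

**Lemma 2.** *For every $s>0$ and every prior, (8) holds with a constant $C$ independent of $k$, $n$, $\theta\in[0,1]^d$ and $\omega_0<\omega_1<\dots<\omega_n$.*

*Proof.* Fix $j$ and put $\delta=1/(2\omega_j^B)\le1/(2\sqrt k)$. Consider the symmetric set

$$\mathcal B_1=\big\{t\in[-\delta,\delta]:\ \operatorname{dist}(\omega_it,\mathbb Z)\le\omega_i^{-b}\text{ for }1\le i\le n\big\}.$$

The constraints with $i\le j$ hold automatically. For each $i>j$, cut $\mathbb R/\mathbb Z$ into $\lceil\omega_i^b\rceil\le2\omega_i^b$ equal arcs. By the pigeonhole principle, there is a subset of $[0,\delta]$ of measure at least $\delta\prod_{i>j}(2\omega_i^b)^{-1}$ on which each $\omega_it$, $i>j$, stays in a single arc. Subtracting one of its points sends this subset into $\mathcal B_1$. Each half of $\mathcal B_1$ thus has measure at least $2^{-n-2}/D_j$.

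For each coordinate of $\theta$, choose a half of $\mathcal B_1$ that keeps this coordinate in $[0,1]$. The product $\mathcal B$ of these halves lies in $\Theta-\theta$ and has volume $|\mathcal B|\ge(2^{-n-2}/D_j)^d$. Restrict the integral defining $Z$ to $\mathcal B$. Jensen's inequality and independence give

$$\mathbb E_\theta[\mathbf 1_{\mathcal E}Z^{-s}]\le C^{n+1}|\mathcal B|^{-s}\sup_{t\in\mathcal B}\ r(t)^{k-n}\prod_{i=1}^n\mathbb EH_i(t)^{-s},$$

where

$$r(t)=\mathbb E_\theta\Big[\mathbf 1_{\{Y\text{ not sharp}\}}\Big(\frac{\ell(Y|\theta+t)}{\ell(Y|\theta)}\Big)^{-s}\Big].$$

For two Gaussian laws $P,P'$ with covariance $\epsilon^2I$ and means differing by $x$,

$$\mathbb E_P(dP'/dP)^{-s}=\exp\big(s(s+1)\|x\|^2/(2\epsilon^2)\big).$$

By the conditional Jensen inequality, reduction modulo $\mathbb Z^d$ does not increase this quantity. For a phase of frequency $\omega$, the corresponding moment is therefore at most

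$$\exp\big(C\omega^{2b}\operatorname{dist}(\omega t,\mathbb Z^d)^2\big).\tag{13}$$

In particular $\mathbb EH_i(t)^{-s}\le C$ on $\mathcal B$.

It remains to bound $r(t)$ for $\|t\|^2\le d/k$. The Gaussian component contributes a factor $e^{O(\|t\|^2)}$. For $\omega\le\omega_0$ we have $\omega^{2B}\le k$, so (13) is at most $1+C\omega^{2B}/k$. Its integral over the frequencies $\omega\le\omega_0$ is at most $1+C/k$, because $a>2B$. Writing $w=w(\theta)$ and $w'=w(\theta+t)$, we get

$$r(t)\le\Big(1+\frac Ck\Big)\Big[(1-w)\Big(\frac{1-w'}{1-w}\Big)^{-s}+w\Big(\frac{w'}w\Big)^{-s}\Big].$$

The first-order terms in the bracket cancel, so it equals $1+O(\|t\|^2)$. Hence $r(t)^{k-n}\le C$, which proves the lemma. ∎

For $r>0$ and a measurable $F\ge0$, let $N_r(F)$ be the supremum of the averages of $F$ over axis-parallel cubes of side $1/r$. By covering, $N_r(F)\le CN_{r'}(F)$, where $C$ depends only on $d$ and on an upper bound for $r/r'$.

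**Lemma 3.** *There is a constant $C$, depending only on $d$, such that for all $\omega\ge1$, $x\in\mathbb R^d$ and $F\ge0$,*

$$N_\omega\big(g_{\omega^{-b}}(x-\omega\,\cdot)\,F\big)\le C\,N_{\omega^B}(F).$$

*Proof.* Put $\epsilon=\omega^{-b}$. Comparing the Gaussian sums term by term gives $g_\epsilon(y)\le Cg_{2\epsilon}(y')$ whenever $\|y-y'\|\le\epsilon\sqrt d$. On a cube $Q'$ of side $\omega^{-B}$, it follows that

$$\int_{Q'}g_\epsilon(x-\omega t)F(t)\,dt\le CN_{\omega^B}(F)\int_{Q'}g_{2\epsilon}(x-\omega t)\,dt .$$

A cube of side $1/\omega$ is covered by disjoint cubes $Q'$ whose union lies in a cube of side $2/\omega$. By periodicity, the integral of $g_{2\epsilon}(x-\omega t)$ over the latter is $(2/\omega)^d$. Summing over $Q'$ gives the result. ∎

## 9 Conclusion and perspectives

For $\beta\ge-2/d$, the limit (3) is a property of regularity alone. Below this exponent it also depends on the tails of the score. When these are too heavy, a reference prior may still exist, but it can be any smooth prior and can vary discontinuously with the divergence. Among the negative exponents, those that are safe for all regular models thus form an interval that shrinks as the dimension grows.

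This also matters for computation. When $m\ge1$, the samples that determine the reference prior in Theorem 2 have a probability that tends to $0$. A Monte Carlo estimate of the criterion with a fixed number of draws will eventually miss them.

We have not treated the transition points $\beta_j$, nor shown that $\Lambda_k/k^\gamma$ converges. Moreover, our construction relies on a multimodal likelihood. For log-concave regular models we have only shown that the criterion can be infinite, and we do not know whether it can be finite and select a prior other than the Jeffreys prior.
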